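\documentclass[fleqn,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\CP}{\overline{\mathbb{C}}_+}
\newcommand{\EX}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\title{Pole Placement for Near-Minimal Chains of\\ High-Gain Sub-Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many high-gain sub-predictors are needed to compensate an input delay $h$ in an $n$-dimensional triangular system. The nonlinearity is globally $\gamma$-Lipschitz and involves the state only in the last $m\le n$ equations. Each sub-predictor is a copy of the plant, corrected by a constant gain times one delayed scalar error. The known multiple-pole tuning certifies a count that grows faster than exponentially in $n$. We give an explicit placement of the $n$ dominant poles for which any count of at least $1000\,m^2(n-m+1)^{3/2}\eu^{\pi\sqrt m/2}\max\{\gamma,1/50\}\,h$ suffices. We also exhibit a bilinear plant for which every chain of this form whose stages all converge has at least $\kappa\,m^{-9/2}n^{3/2}\eu^{\pi\sqrt m/2}\gamma h$ stages, with $\kappa>0$ absolute. For fixed $\gamma,h>0$, the worst-case minimal count therefore has exact order $n^{3/2}$ when $m$ is fixed, and equals $\eu^{\pi\sqrt n/2}$ up to polynomial factors for the whole triangular class.
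\end{abstract}

\section{Introduction}

A controller designed for a delay-free plant can be kept in the presence of an input delay if it is supplied with a prediction of the state. One way to produce the prediction is to run a copy of the plant ahead of time and to correct it with an output error that is necessarily out of date. This works for short delays. For long ones, the horizon is divided among several copies connected in series, an idea that goes back to \citet{germani2002}; see also \citet{najafi2013}. Each of these sub-predictors adds a full model to the implementation, so their number is a basic measure of its cost.

For uniformly observable systems in triangular form, the natural building block is the high-gain observer of \citet{gauthier1992}. Its gain must be large enough to dominate the nonlinearity, yet small enough to tolerate the delay. Sufficient conditions reconciling these demands were obtained by \citet{ahmed2012} and \citet{lei2016}, and the admissible delay was later enlarged with linear matrix inequalities by \citet{adil2022}.

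Our starting point is the main theorem of \citet{rojas2023}. They tune each stage by multiplicity-induced dominance (MID), a technique that assigns a dominant characteristic root of high multiplicity \citep{balogh2022,balogh2026}, and prove that a sufficiently long chain converges. The length is expressed through a gain margin that is computed numerically. From these computations they infer that the length grows exponentially with the dimension $n$, which they single out as the drawback of the approach. This leaves open how much of the growth is due to the analysis, how much to the tuning, and how much to the chain itself.

The purpose of this paper is to answer that question. Suppose that the state enters the nonlinearity only in the last $m$ equations; the case $m=n$ imposes no restriction. We show that the worst-case number of sub-predictors is governed by
\[
 n^{3/2}\,\eu^{\pi\sqrt m/2}\,\gamma h ,
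\]
where $\gamma$ is the Lipschitz constant and $h$ is the delay. For $\gamma\ge 1/50$, our sufficient and necessary counts differ from this expression only by rounding and by factors polynomial in $m$ alone. The sufficient count comes with an explicit gain. The necessary count holds for arbitrary constant gains, which may depend on the plant and on the stage, and for any division of the delay. We are not aware of earlier matching bounds for these chains.

Several ingredients have precedents. Factoring assigned roots out of a quasipolynomial is standard in partial pole placement \citep{bedouhene2020,balogh2022}. Our slow poles follow the tapered exponential clustering of rational approximation, described by \citet{trefethen2021} in a line of work begun by \citet{newman1964}. The necessary count uses the view of a real gain margin as an omitted-values condition \citep{tannenbaum1980}, the classical proof of Kolmogorov's inequality \citep{duren1970}, and a band-limited minorant in the manner of Beurling and Selberg \citep{vaaler1985}.

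Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:predictor} constructs the gain, bounds the delay that any gain can tolerate, and proves the main result. Section~\ref{sec:discussion} compares it with the MID tuning and with other predictor structures. An example and concluding remarks follow. The auxiliary statements are proved in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec:problem}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and its induced norm, $t_+=\max\{t,0\}$, and $\CP=\{s\in\mathbb C\mid\Re s\ge0\}$. An entire function is called \emph{stable} if it has no zero in $\CP$. For $\sigma>0$, the Poisson average of a function $f$ on $\RE$ is
\[
 \av{f}_\sigma=\frac1\pi\int_{\RE}\frac{\sigma f(\omega)}{\sigma^2+\omega^2}\,\rd\omega .
\]
If $g$ is bounded and continuous on $\CP$ and harmonic inside, then $g(\sigma)=\av{g(\iu\omega)}_\sigma$. Also, $\av{\ln|1+\iu b\omega|}_\sigma=\ln(1+b\sigma)$ for $b>0$.

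\subsection{Problem statement}

Consider the system
\begin{equation}\label{eq:plant}
 \dot x(t)=Ax(t)+\varphi(x(t),u(t-h)),\qquad y(t)=Cx(t),
\end{equation}
with $x(t)\in\RE^n$ and $h>0$. Here $Ax=[x_2,\dots,x_n,0]^\top$ and $Cx=x_1$. Inputs are measurable and locally bounded, with values in a subset $U$ of a Euclidean space. The map $\varphi$ is continuous, affine in $u$, and triangular: $\varphi_i$ depends on $x$ only through $x_1,\dots,x_i$.

\begin{ass}\label{ass:lip}
There are $\gamma>0$ and $m\in\{1,\dots,n\}$ such that
\[
 \norm{\varphi(\hat x,u)-\varphi(x,u)}\le\gamma\norm{\hat x-x},\qquad \hat x,x\in\RE^n,\quad u\in U,
\]
and $\varphi_1,\dots,\varphi_{n-m}$ do not depend on $x$.
\end{ass}

For $m=n$ this is the setting of \citet{rojas2023}, with the vector field already extended to $\RE^n$. The case $m=1$ contains the scalar equations $y^{(n)}=\varphi_n(y,\dots,y^{(n-1)},u(t-h))$.

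Split the delay as $h=h_1+\dots+h_N$ with $h_j>0$, and put $H_j=h_1+\dots+h_j$. A \emph{chain} of $N$ sub-predictors with constant gains $K^j\in\RE^n$ is the system
\begin{equation}\label{eq:chain}
 \dot{\hat x}^j(t)=A\hat x^j(t)+K^jC\big(\hat x^{j-1}(t)-\hat x^j(t-h_j)\big)+\varphi\big(\hat x^j(t),u(t-h+H_j)\big),
\end{equation}
for $j=1,\dots,N$, where $C\hat x^0=y$. The chain of \citet{rojas2023} has $h_j=h/N$ and identical gains. The errors $e^j(t)=\hat x^j(t)-x(t+H_j)$, with $e^0=0$, satisfy
\begin{equation}\label{eq:error}
 \dot e^j(t)=Ae^j(t)-K^jCe^j(t-h_j)+\Delta\varphi^j(t)+K^jCe^{j-1}(t).
\end{equation}
Here $\Delta\varphi^j(t)$ is the value of $\varphi(\cdot,u(t-h+H_j))$ at $\hat x^j(t)$ minus its value at $x(t+H_j)$.

\begin{defn}
The chain is \emph{convergent} if $e^j(t)\to0$ as $t\to+\infty$ for every $j$, every input, every $x(0)$, and all continuous initial segments. In particular, $\hat x^N(t)-x(t+h)\to0$.
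\end{defn}

\begin{prob}\label{prob:count}
Estimate $N_{\min}(n,m,\gamma,h)$, the least $N$ such that every system~\eqref{eq:plant} satisfying Assumption~\ref{ass:lip} admits a convergent chain of at most $N$ sub-predictors.
\end{prob}

The lower bound will come from one bilinear plant, which satisfies Assumption~\ref{ass:lip}:
\begin{equation}\label{eq:test}
 \varphi(x,u)=\diag(0,\dots,0,u_1,\dots,u_m)\,x,\qquad U=[-\gamma,\gamma]^m .
\end{equation}

\subsection{Diagonal scalings and the characteristic function}

High-gain analysis usually rescales the error by powers of one parameter. We need general monotone weights, and these leave the Lipschitz bound intact.

\begin{lem}\label{lem:weights}
Let $W=\diag(W_1,\dots,W_n)$ with $0<W_1\le\dots\le W_n$. Under Assumption~\ref{ass:lip},
\[
 \norm{W^{-1}\big(\varphi(x+Wz,u)-\varphi(x,u)\big)}\le\gamma\norm z,\qquad x,z\in\RE^n,\quad u\in U .
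\]
\end{lem}

For one stage with gain $K$ and delay $\delta>0$, we work with the characteristic function
\begin{equation}\label{eq:F}
 F(s)=\eu^{\delta s}\det\big(sI-A+KC\eu^{-\delta s}\big)=s^n\eu^{\delta s}+K_1s^{n-1}+\dots+K_n .
\end{equation}
Its Taylor coefficients and partial sums are denoted by
\[
 F(s)=\sum_{\nu\ge0}c_\nu s^\nu,\qquad S_k(s)=\sum_{\nu<k}c_\nu s^\nu ,
\]
so that $c_\nu=K_{n-\nu}$ for $\nu<n$. The linear part of the stage is exponentially stable if, and only if, $F$ is stable.

\section{High-gain sub-predictors}\label{sec:predictor}

Because the errors~\eqref{eq:error} form a cascade, Problem~\ref{prob:count} reduces to finding the longest delay that one stage can absorb. We bound this delay from below by a design and from above by an argument valid for all gains.

\subsection{Designing the vector gain $K$}\label{sec:design}

Let $P(s)=\prod_{k=1}^n(s-s_k)$ be a real polynomial. There is exactly one $K\in\RE^n$ for which $F/P$ is entire: the polynomial $K_1s^{n-1}+\dots+K_n$ must be the Hermite interpolant of $-s^n\eu^{\delta s}$ at $s_1,\dots,s_n$. We say that this gain \emph{assigns} $P$. The following dominance criterion does not involve the dimension.

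\begin{lem}\label{lem:place}
Let $K$ assign $P$, write $F/P=R=\sum_\nu R_\nu s^\nu$, and set
\[
 \varepsilon=\delta\max\Big\{\Big|\sum_ks_k\Big|,\Big(\sum_k|s_k|^2\Big)^{1/2}\Big\}.
\]
Then, for all $s\in\mathbb C$ and $r\ge0$,
\[
 |R(s)-\eu^{\delta s}|\le(\eu^\varepsilon-1)\max\{1,|\eu^{\delta s}|\},\qquad \sum_\nu|R_\nu|r^\nu\le\eu^{\varepsilon+\delta r}.
\]
If $\varepsilon\le2/5$, then $s_1,\dots,s_n$ are the $n$ rightmost zeros of $F$.
\end{lem}

The criterion allows $n$ negative real poles to have size about $1/(n\delta)$. For conjugate pairs the imaginary parts cancel in the first sum, so lightly damped poles may have size about $1/(\sqrt n\,\delta)$. To exploit this without creating resonance peaks, we use the polynomials of a uniform lossless ladder terminated by a resistor:
\[
 B_{-1}=B_0=1,\qquad B_{k+1}(s)=sB_k(s)+B_{k-1}(s).
\]

\begin{lem}\label{lem:ladder}
For $d\ge0$, the polynomial $B_d$ is monic of degree $d$, is stable, and has nonnegative coefficients. It satisfies $B_d(0)=1$, $B_d(r)\le(1+r)^d$ for $r\ge0$, and $|B_d(\iu\omega)|\ge1/\sqrt2$ for $\omega\in\RE$. If $d\ge1$, its zeros add up to $-1$ and their squared moduli add up to at most $2d-1$.
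\end{lem}

The ladder will supply $n-m$ poles. The other $m$ poles are real, and their task is to dominate the nonlinearity. For $\lambda\ge1$, define
\begin{equation}\label{eq:taper}
 a_k=\eu^{\pi\sqrt k/2},\qquad \ell=\sum_{k=1}^ma_k,\qquad \Pi(s)=\prod_{k=1}^m\Big(1+\frac{s}{\lambda a_k}\Big)=\sum_{k=0}^mp_ks^k .
\end{equation}

\begin{lem}\label{lem:taper}
The ratios $b_k=p_{k-1}/p_k$ satisfy $\lambda\le b_1\le\dots\le b_m=\lambda\ell$. Moreover, $\ell\le2.3\sqrt m\,a_m$ and
\[
 \sum_{k=1}^mp_k|\omega|^{k-1}\le\frac{3.2}{\lambda}\,|\Pi(\iu\omega)|,\qquad\omega\in\RE .
\]
\end{lem}

Set $d=n-m$ and $\rho=(d+1)\lambda\ell$. The polynomial to be assigned is
\begin{equation}\label{eq:P}
 P(s)=\rho^dB_d(s/\rho)\prod_{k=1}^m(s+\lambda a_k).
\end{equation}
To define the weights, continue the sequences by $b_k=\lambda\ell$ and $p_k=p_{k-1}/b_k$ for $k>m$, and let
\begin{equation}\label{eq:W}
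 W_{n+1-k}=2^{(k-m)_+}p_k,\qquad k=1,\dots,n .
\end{equation}
Since $b_k\ge1$ and $\lambda\ell\ge2$, we have $W_1\le\dots\le W_n$.

\begin{prop}\label{prop:margin}
Let $\lambda\ge1$ and $8(d+1)^{3/2}\lambda\ell\delta\le1$, and let $K$ assign~\eqref{eq:P}. Then $F$ is stable and its $n$ rightmost zeros are those of $P$. The matrix $M(s)$ formed by the last $m$ columns of $W^{-1}(sI-A+KC\eu^{-\delta s})^{-1}W$ satisfies
\[
 \sup_{\omega\in\RE}\norm{M(\iu\omega)}\le49.7\,m^{3/2}/\lambda .
\]
\end{prop}

\subsection{Delay limits for an arbitrary gain}\label{sec:limits}

We now drop every assumption on how $K$ is chosen. Nominal stability alone already constrains the growth of $F$ along the positive real axis.

\begin{lem}\label{lem:stable}
Suppose that~\eqref{eq:F} is stable. Then $c_\nu>0$ for all $\nu\ge0$. The function $\mu(\sigma)=\sigma F'(\sigma)/F(\sigma)$ increases from $0$ to $+\infty$ on $(0,+\infty)$, the quotient $\mu(\sigma)/\sigma^2$ is nonincreasing, and
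\begin{equation}\label{eq:trace}
 \mu(\sigma)\ge n+\frac83-\frac{32}{(\sigma\delta)^2}.
\end{equation}
\end{lem}

Adding $\theta$ to the diagonal entry $n+1-k$ of $A$ changes $F$ into
\begin{equation}\label{eq:Ftheta}
 F_{k,\theta}(s)=F(s)-\theta\,\frac{F(s)-S_k(s)}{s}.
\end{equation}
Indeed, with $A+\diag(\theta_1,\dots,\theta_n)$ in place of $A$, the function~\eqref{eq:F} becomes
\[
 \eu^{\delta s}\prod_{i=1}^n(s-\theta_i)+\sum_{r=1}^nK_r\prod_{i=r+1}^n(s-\theta_i).
\]

\begin{defn}
The pair $(K,\delta)$ is \emph{admissible} if $F_{k,\theta}$ is stable for all $\theta\in[-\gamma,\gamma]$ and $k=1,\dots,m$.
\end{defn}

Admissibility concerns real, constant perturbations only, so the converse small-gain theorem does not apply. It does, however, yield a bound on logarithmic averages.

\begin{lem}\label{lem:average}
If $(K,\delta)$ is admissible, then $\gamma c_1<c_0$ and $F(\gamma/2)<2c_0$. Moreover, there is a function $Y\ge0$ on $(0,+\infty)$ such that $Y(\sigma)/\sigma$ is nonincreasing and
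\begin{equation}\label{eq:key}
 0\le Y(\sigma)+\av{\ln S_m(|\omega|)}_\sigma-\ln F(\sigma)\le\ln\Big(8m^{3/2}\Big(1+\frac{2\sigma}{\gamma}\Big)\Big).
\end{equation}
\end{lem}

The two lemmas pull in opposite directions. By~\eqref{eq:trace}, $\mu$ must reach $n/2$ no later than $\sigma=8/(\delta\sqrt n)$. Inequality~\eqref{eq:key} turns out to keep $\mu$ below $m$ until $\sigma$ is roughly $\gamma a_m$, and to allow only linear growth afterwards. Comparing the two gives the following.

\begin{prop}\label{prop:limit}
There is an absolute constant $\kappa>0$ such that every admissible pair satisfies
\[
 \kappa\,m^{-9/2}n^{3/2}\eu^{\pi\sqrt m/2}\,\gamma\delta\le1 .
\]
\end{prop}

\subsection{Cascading the sub-predictors}

The single-stage estimates can now be assembled.

\begin{thm}[Main result]\label{thm:main}
Let $1\le m\le n$ and $\gamma,h>0$.
\begin{enumerate}
\item[(i)] Set $\lambda=\max\{50m^{3/2}\gamma,1\}$, let $\ell$ be as in~\eqref{eq:taper}, and take any integer
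\begin{equation}\label{eq:N}
 N\ge8(n-m+1)^{3/2}\ell\lambda h .
\end{equation}
Let $h_j=h/N$ and $K^j=K$, where $K$ assigns~\eqref{eq:P} for $\delta=h/N$. Then the chain~\eqref{eq:chain} is convergent, with exponentially decaying errors, for every system~\eqref{eq:plant} satisfying Assumption~\ref{ass:lip}. Condition~\eqref{eq:N} holds whenever
\begin{equation}\label{eq:upper}
 N\ge1000\,m^2(n-m+1)^{3/2}\,\eu^{\pi\sqrt m/2}\max\{\gamma,1/50\}\,h .
\end{equation}
\item[(ii)] Every convergent chain~\eqref{eq:chain} for the plant~\eqref{eq:test}, whatever its gains $K^j$ and delays $h_j$, satisfies
\begin{equation}\label{eq:lower}
 N\ge\kappa\,m^{-9/2}n^{3/2}\,\eu^{\pi\sqrt m/2}\,\gamma h ,
\end{equation}
where $\kappa>0$ is an absolute constant.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of the main result]
(i) Proposition~\ref{prop:margin} applies with $\delta=h/N$. The fundamental solution of the linear part of~\eqref{eq:error} is therefore $O(\eu^{-\eta_0t})$ for some $\eta_0>0$, and $\gamma\sup_\omega\norm{M(\iu\omega)}<1$. The matrix $M$ is holomorphic for $\Re s>-\eta_0$ and tends to zero as $|s|\to\infty$ there. Hence there is $\eta\in(0,\eta_0)$ with
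\[
 \vartheta:=\gamma\sup_{\omega\in\RE}\norm{M(-\eta+\iu\omega)}<1 .
\]

Put $z^j=W^{-1}e^j$ with $W$ as in~\eqref{eq:W}. The first $n-m$ entries of $W^{-1}\Delta\varphi^j$ vanish. Call $w^j$ the vector of the remaining ones; Lemma~\ref{lem:weights} gives $\norm{w^j(t)}\le\gamma\norm{z^j(t)}$. By variation of constants, $z^j$ is the response of $M$ to $w^j$ plus a term $f^j$ due to the initial segment and to $KCe^{j-1}$.

Assume that $\eu^{\eta t}e^{j-1}\in L^2(0,\infty)$, which is true for $j=1$. Then $\eu^{\eta t}f^j\in L^2(0,\infty)$. Causality and Plancherel's theorem give, for every $T>0$,
\[
 \norm{\eu^{\eta t}z^j}_{L^2(0,T)}\le\norm{\eu^{\eta t}f^j}_{L^2(0,\infty)}+\vartheta\norm{\eu^{\eta t}z^j}_{L^2(0,T)} .
\]
By induction, $\eu^{\eta t}e^j\in L^2(0,\infty)$ for all $j$. By~\eqref{eq:error}, the derivative of $\eu^{\eta t}e^j$ is square integrable as well, so $\eu^{\eta t}e^j(t)\to0$. Finally, \eqref{eq:upper} implies~\eqref{eq:N} because $\ell\le2.3\sqrt m\,a_m$ and $\lambda\le50m^{3/2}\max\{\gamma,1/50\}$.

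(ii) Fix a stage $j$, an index $k\le m$, and $\theta\in[-\gamma,\gamma]$. Apply the constant input with $u_{m+1-k}=\theta$ and all other entries zero. Start the plant and the stages preceding $j$ at zero, where they remain. Then $e^j$ obeys an autonomous linear delay equation with characteristic function $F_{k,\theta}$, built from $K^j$ and $h_j$. A zero in $\CP$ would give an exponential solution whose real or imaginary part does not tend to zero. Thus every pair $(K^j,h_j)$ is admissible. Summing the inequality of Proposition~\ref{prop:limit} over $j$ gives~\eqref{eq:lower}.
\end{proof}

\begin{rem}\label{rem:last}
If all stages have the same gain and delay, the argument for (ii) is needed only for $j=N$. In that case~\eqref{eq:lower} follows from the sole requirement that $\hat x^N(t)-x(t+h)\to0$ for all inputs and initial data.
\end{rem}

The two parts of the theorem immediately give the growth of $N_{\min}$.

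\begin{cor}\label{cor:growth}
Fix $\gamma,h>0$ and let $n\to\infty$. For each fixed $m$, $N_{\min}(n,m,\gamma,h)=\Theta(n^{3/2})$. For the whole triangular class,
\[
 \ln N_{\min}(n,n,\gamma,h)=\frac\pi2\sqrt n+O(\ln n).
\]
\end{cor}

\section{Trade-offs between delay, gain margin, and dimension}\label{sec:discussion}

We first recall the tuning of \citet[Section~3]{rojas2023}. Let $\xi$ be the smallest zero of the Laguerre polynomial $\mathcal L_n(x)=\sum_{k=0}^n\binom nk(-x)^k/k!$. Their vector $L^\star=[l_1^\star,\dots,l_n^\star]^\top$ satisfies
\begin{equation}\label{eq:mid}
 s^n\eu^s+\sum_{k=1}^nl_k^\star s^{n-k}=(s+\xi)^{n+1}\int_0^1\mathcal L_n(\xi\theta)\,\eu^{-\xi\theta}\,\eu^{(1-\theta)s}\,\rd\theta .
\end{equation}
Their chain, which we call the \emph{MID chain}, uses $h_j=h/N$ and $K_k^j=(N/h)^kl_k^\star$. Their proof of convergence requires $N\ge\gamma_\Phi h/\gamma_\star$, where $\gamma_\Phi$ is no smaller than the least Lipschitz constant of $\varphi$, and $\gamma_\star$ is a gain margin that they show to be at most $l_n^\star$.

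\begin{prop}\label{prop:mid}
We have $1/l_n^\star\ge\big((2n+1)/3\big)^{n+1}$. If the MID chain is convergent for the plant~\eqref{eq:test}, then
\[
 N>\frac{(n+1)(2n+1)}{3}\,\gamma h .
\]
If in addition $m=n$, then
\[
 1+\frac{2N}{\gamma h}\ge\frac{(5/4)^{n-1}}{87\,n^{3/2}} .
\]
\end{prop}

The first claim shows that the count certified by \citet{rojas2023} grows faster than exponentially. The other two show that no sharper analysis of the MID chain could reach the counts of Theorem~\ref{thm:main}. It needs at least order $n^2$ stages where order $n^{3/2}$ suffices, and exponentially many where $\eu^{\pi\sqrt n/2}$ times a polynomial suffices. When $m=n$ and the least Lipschitz constant is $\gamma\ge1/50$, the right-hand side of~\eqref{eq:upper} is below $\gamma h/l_n^\star$ for every $n\ge8$.

The bound~\eqref{eq:lower} also limits every other rule for choosing constant gains in~\eqref{eq:chain}, including rules based on Lyapunov--Krasovskii functionals or linear matrix inequalities. It does not cover time-varying or dynamic corrections, nor stages that exchange their whole state. Structures of the last kind can be much shorter. With $L_f$ a Lipschitz constant of the complete vector field, \citet{ahmed2013} use any number of stages above $L_fh$, with distributed delays and a separate observer. For a measured state, \citet{yu2026} use pointwise delays and any number of stages above $(L_f+1)^2h$. Since $L_f=1+\gamma$ is valid here, Theorem~\ref{thm:main} quantifies the price of linking the stages through one scalar signal and a constant gain.

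\section{Illustrative example}\label{sec:example}

The second-order example of \citet{ahmed2012} and \citet{rojas2023} extends to any order $n\ge2$ as
\begin{align*}
 \dot x_i(t)&=x_{i+1}(t),\qquad i<n,\\
 \dot x_n(t)&=-x_1(t)+0.5\tanh\big(x_1(t)+x_n(t)\big)+x_1(t)u(t-h),
\end{align*}
with $|u|\le0.1$ and $h=0.25$. The nonzero partial derivatives of $\varphi_n$ are $u-1+q/2$ and $q/2$, where $q\in(0,1]$. Assumption~\ref{ass:lip} thus holds with $m=1$ and $\gamma=1.1$.

Theorem~\ref{thm:main} gives $\lambda=55$ and $\ell=\eu^{\pi/2}$, so any $N\ge530\,n^{3/2}$ suffices. By Proposition~\ref{prop:mid}, the earlier rule asks for at least $0.275\,((2n+1)/3)^{n+1}$ stages. Table~\ref{tab:example} evaluates both expressions.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
$n$ & $2$ & $7$ & $10$ & $20$\\
\hline
Rule of \citet{rojas2023} & $5$ & $>10^5$ & $>5\cdot10^8$ & $>10^{23}$\\
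Sufficient by Theorem~\ref{thm:main} & $1.5\cdot10^3$ & $9.9\cdot10^3$ & $1.7\cdot10^4$ & $4.8\cdot10^4$\\
\hline
\end{tabular}
\caption{Certified numbers of sub-predictors. The value $5$ is the one reported by \citet{rojas2023}; the other entries come from the formulas above.}
\label{tab:example}
\end{table}

Our constants have not been optimized, and in low dimension the numerically computed margin of the MID chain gives a far smaller count. The improvement lies in the growth with $n$.

\section{Conclusions}

For chains of sub-predictors with constant gains and scalar links, we have determined the worst-case number of stages up to rounding and to factors polynomial in the number $m$ of nonlinear equations, provided that $\gamma\ge1/50$. The dimension costs a factor $n^{3/2}$ and the nonlinear equations cost a factor $\eu^{\pi\sqrt m/2}$. Exponential growth is thus a feature of the multiple-pole tuning, and it is removed by spreading the dominant poles. The exact power of $m$ and the best absolute constants remain open. We have not addressed transients or measurement noise.

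\appendix
\section{Proofs}

\begin{proof}[Proof of Lem.~\ref{lem:weights}]
Let $J$ be lower triangular. The entries $J_{ik}(W_k/W_i)^\zeta$, $k\le i$, of $W^{-\zeta}JW^\zeta$ are holomorphic and bounded for $\zeta\in\CP$. On the imaginary axis $W^\zeta$ is unitary. The maximum principle for bounded functions on a half-plane gives $\norm{W^{-1}JW}\le\norm J$. If $\varphi(\cdot,u)$ is smooth, apply this to its Jacobian and integrate along the segment from $x$ to $x+Wz$. In general, mollify in $x$, which preserves triangularity and the Lipschitz bound, and pass to the limit.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:place}]
For large $|s|$,
\[
 \frac{s^n}{P(s)}=\exp\Big(\sum_{r\ge1}\frac{s^{-r}}{r}\sum_ks_k^r\Big)=:\sum_{k\ge0}\eta_ks^{-k},\qquad\eta_0=1 .
\]
The definition of $\varepsilon$ gives $|\sum_ks_k^r|\le(\varepsilon/\delta)^r$ for all $r\ge1$. Comparison with $\exp(\sum_rx^r/r)=\sum_kx^k$ yields $|\eta_k|\delta^k\le\varepsilon^k$. The difference $R-\eu^{\delta s}s^n/P$ is a strictly proper rational function, so its Laurent series at infinity has only negative powers. Since $R$ is entire,
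\[
 R(s)=\sum_{k,\nu\ge0}\frac{\eta_k\delta^k(\delta s)^\nu}{(k+\nu)!}
 =\eu^{\delta s}+\sum_{k\ge1}\eta_k\delta^k\int_0^1\frac{(1-\theta)^{k-1}}{(k-1)!}\,\eu^{\theta\delta s}\,\rd\theta .
\]
The last expression gives the first estimate. The double sum gives the second, because $(k+\nu)!\ge k!\,\nu!$. If $\varepsilon\le2/5$, then $\eu^\varepsilon-1<1/2$, so every zero of $R$ satisfies $\delta\Re s<-\ln2$. On the other hand, $\delta|s_k|\le2/5<\ln2$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:ladder}]
The claims on the degree, the coefficients, $B_d(0)$ and $B_d(r)$ follow by induction. For $s\in\CP$,
\[
 \Re\big(B_{k+1}\overline{B_k}\big)=|B_k|^2\,\Re s+\Re\big(B_k\overline{B_{k-1}}\big)\ge1,
\]
again by induction, so $B_d$ is stable.

Let $U_k$ be the Chebyshev polynomials of the second kind, evaluated at $\omega/2$. Their recurrence gives $B_d(\iu\omega)=\iu^dU_d+\iu^{d-1}U_{d-1}$, and hence $|B_d(\iu\omega)|^2=U_d^2+U_{d-1}^2$. For $|\omega|\le2$, the identity $U_d^2-\omega U_dU_{d-1}+U_{d-1}^2=1$ shows that this is at least $1/2$. For $|\omega|>2$ we have $|U_d|\ge1$.

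For $d\ge1$, $B_d$ is the characteristic polynomial of the $d\times d$ tridiagonal matrix with diagonal $(-1,0,\dots,0)$, superdiagonal entries $1$, and subdiagonal entries $-1$. Its trace is $-1$. Its squared Frobenius norm is $2d-1$, which bounds the sum of the squared moduli of its eigenvalues by Schur's inequality.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:taper}]
By scaling, we may take $\lambda=1$. The substitution $v=\pi\sqrt x/2$, $\rd x=(8/\pi^2)v\,\rd v$, gives
\[
 \sum_{k=1}^m\frac1{a_k}\le\frac8{\pi^2}\int_0^\infty v\eu^{-v}\rd v<1,\qquad
 \ell\le a_m+\frac8{\pi^2}\int_0^{\pi\sqrt m/2}v\eu^v\rd v\le\Big(1+\frac4\pi\Big)\sqrt m\,a_m .
\]
Since $\Pi$ has only real zeros, Newton's inequalities show that $b_k$ is nondecreasing. Directly, $b_1=1/\sum_ka_k^{-1}>1$ and $b_m=\ell$.

Let $\omega=\eu^t>0$. Then $\ln(\Pi(\omega)/|\Pi(\iu\omega)|)=\sum_kf(t-\pi\sqrt k/2)$, where
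\[
 f(v)=\tfrac12\ln(1+\operatorname{sech}v)=\ln(1+\eu^{-|v|})-\tfrac12\ln(1+\eu^{-2|v|}).
\]
The function $f$ is even and unimodal, with $0<f(v)\le\eu^{-|v|}$ and $\int_\RE f=\pi^2/8$. The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Therefore
\[
 \ln\frac{\Pi(\omega)}{|\Pi(\iu\omega)|}\le\frac{\ln2}2+\frac8{\pi^2}\int_\RE(t+v)_+f(v)\,\rd v\le\frac{\ln2}2+t_++\frac8{\pi^2}.
\]
Since $\sqrt2\,\eu^{8/\pi^2}<3.2$, we get $\Pi(\omega)\le3.2\max\{1,\omega\}|\Pi(\iu\omega)|$. Finally, $1-1/\Pi(\omega)\le\sum_k\omega/(\omega+a_k)\le\omega$, so
\[
 \sum_{k=1}^mp_k\omega^{k-1}=\frac{\Pi(\omega)-1}{\omega}\le\min\{1,1/\omega\}\,\Pi(\omega)\le3.2\,|\Pi(\iu\omega)| .
\]
Symmetry and continuity cover $\omega\le0$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:margin}]
By Lemma~\ref{lem:ladder}, the zeros $s_k$ of~\eqref{eq:P} satisfy
\[
 \sum_k|s_k|^2\le\lambda^2\ell^2+2d\rho^2\le2(d+1)^3\lambda^2\ell^2 .
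\]
The modulus of their sum is $\lambda\ell$ if $d=0$ and $(d+2)\lambda\ell$ if $d\ge1$. Thus, in Lemma~\ref{lem:place},
\[
 \varepsilon\le\sqrt2\,(d+1)^{3/2}\lambda\ell\delta\le\sqrt2/8<\ln(6/5).
\]
This proves dominance and gives $|R|\ge4/5$ on $\CP$. In particular, $F$ is stable.

Write $F=P(0)\,\Pi\,\Psi$ with $\Psi(s)=B_d(s/\rho)R(s)=\sum_r\psi_rs^r$. Lemmas~\ref{lem:place} and~\ref{lem:ladder} give
\[
 |\Psi(\iu\omega)|\ge\frac{4}{5\sqrt2},\qquad
 \sum_r|\psi_r|(\lambda\ell)^r\le\Big(1+\frac1{d+1}\Big)^d\eu^{\varepsilon+\lambda\ell\delta}\le\frac65\,\eu^{9/8}.
\]
Every $b_k$ is at most $\lambda\ell$, so $p_k/p_{k+r}\le(\lambda\ell)^r$. Consequently,
\begin{equation}\label{eq:coeff}
 \sum_{\nu\ge0}\frac{|c_\nu|}{p_\nu}\le P(0)\sum_{k=0}^m\sum_{r\ge0}|\psi_r|\frac{p_k}{p_{k+r}}\le\frac65\,\eu^{9/8}(m+1)P(0).
\end{equation}

Fix $s=\iu\omega\ne0$ and an input $w=[w_m,\dots,w_1]^\top\in\mathbb C^m$, and put $w_k=0$ for $k>m$. Let $e=WM(s)w$ and $v=\eu^{-\delta s}e_1$. Number the entries of $e$ from the bottom: $e_{[k]}=e_{n+1-k}$, with $e_{[0]}=0$. The equations defining $e$ read
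\[
 se_{[k]}=e_{[k-1]}-c_{k-1}v+p_kw_k,\qquad k=1,\dots,n .
\]
Multiplying by $s^{k-1}$ and summing gives
\begin{equation}\label{eq:head}
 s^ke_{[k]}=\sum_{\nu<k}p_\nu s^\nu\Big(\frac{w_{\nu+1}}{b_{\nu+1}}-\frac{c_\nu}{p_\nu}v\Big).
\end{equation}
For $k=n$, this says that $F(s)v=\sum_{k=1}^mp_ks^{k-1}w_k$. Equivalently, the sum in~\eqref{eq:head} vanishes when extended to all $\nu\ge0$, so we also have
\begin{equation}\label{eq:tail}
 s^ke_{[k]}=-\sum_{\nu\ge k}p_\nu s^\nu\Big(\frac{w_{\nu+1}}{b_{\nu+1}}-\frac{c_\nu}{p_\nu}v\Big).
\end{equation}
The formula for $v$ and Lemma~\ref{lem:taper} give
\begin{equation}\label{eq:v}
 |v|\le\frac{3.2\,\norm w}{\lambda P(0)|\Psi(\iu\omega)|}\le\frac{4\sqrt2\,\norm w}{\lambda P(0)} .
\end{equation}

The sequence $b_\nu$ is nondecreasing. If $|\omega|\ge b_k$, then $p_\nu|\omega|^\nu\le p_k|\omega|^k$ for $\nu<k$, and we use~\eqref{eq:head}. If $|\omega|<b_k$, the same inequality holds for $\nu\ge k$, and we use~\eqref{eq:tail}. In both cases, \eqref{eq:coeff} and~\eqref{eq:v} yield
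\[
 \frac{|e_{[k]}|}{p_k}\le\sum_{\nu=1}^m\frac{|w_\nu|}{b_\nu}+|v|\sum_{\nu\ge0}\frac{|c_\nu|}{p_\nu}
 \le\frac{\sqrt m+21(m+1)}{\lambda}\norm w\le\frac{43m}{\lambda}\norm w .
\]
Since $\sum_{k=1}^n4^{-(k-m)_+}\le m+1/3\le4m/3$, we conclude that
\[
 \norm{M(s)w}=\norm{W^{-1}e}\le43\sqrt{4/3}\;m^{3/2}\norm w/\lambda\le49.7\,m^{3/2}\norm w/\lambda .
\]
The case $\omega=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:stable}]
We begin with a known Gauss--Lucas property \citep[cf.][]{balogh2022}. Let $\Phi=P_1\eu^{\delta s}+P_0$ be stable, where $P_0,P_1$ are real polynomials, $\deg P_0<\deg P_1$, and $P_1$ has a positive leading coefficient. For $b\ge0$, the function $\Theta(s)=\Phi(b-s)/\Phi(b+s)$ is holomorphic and bounded on $\CP$. It has modulus one on the imaginary axis and tends to zero along the positive real axis. Thus $|\Theta|<1$ for $\Re s>0$. By Hopf's lemma, the inward derivative of $\ln|\Theta|$ at $\iu\omega$ is negative. This derivative equals $-2\Re(\Phi'/\Phi)(b+\iu\omega)$. Hence $\Re(\Phi'/\Phi)>0$ on $\CP$, and $\Phi'$ is a stable function of the same form.

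By induction, every derivative of $F$ is stable. Each is positive for large real $s$, hence also at $0$, so $c_\nu>0$. Now $\mu(\sigma)$ is the mean of the distribution $c_\nu\sigma^\nu/F(\sigma)$ on the nonnegative integers, and $\sigma\mu'(\sigma)$ is its variance. It follows that $\mu$ increases from $0$ to $+\infty$. The function $Z=F'/F$ is bounded on $\CP$, so
\begin{equation}\label{eq:mu}
 \mu(\sigma)=\frac1\pi\int_\RE\frac{\sigma^2}{\sigma^2+\omega^2}\,\Re Z(\iu\omega)\,\rd\omega,\qquad\Re Z(\iu\omega)>0 .
\end{equation}
This shows that $\mu(\sigma)/\sigma^2$ is nonincreasing.

To prove~\eqref{eq:trace}, consider
\[
 f(s)=\Big(1+\frac{s^2}{\sigma^2}\Big)\Big(\frac{\sinh(\delta s/4)}{\delta s/4}\Big)^4,\qquad Z_0(s)=Z(s)-\delta-\frac ns .
\]
The function $Z_0$ is the logarithmic derivative of $1+\eu^{-\delta s}\sum_kK_ks^{-k}$. As $|s|\to\infty$ in $\CP$, we therefore have $Z_0=O(\eu^{-\delta\Re s}/|s|)$, while $f=O(\eu^{\delta\Re s}/|s|^2)$. The only singularity of $fZ_0$ in $\CP$ is a simple pole at $0$ with residue $-n$. Cauchy's theorem on large half-discs, indented at the origin, gives $\mathrm{p.v.}\int_\RE(fZ_0)(\iu\omega)\,\rd\omega=\pi n$. Since $f(\iu\omega)$ is real, taking real parts yields
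\[
 \frac1\pi\int_\RE f(\iu\omega)\,\Re Z(\iu\omega)\,\rd\omega=n+\frac\delta\pi\int_\RE f(\iu\omega)\,\rd\omega=n+\frac83-\frac{32}{(\sigma\delta)^2}.
\]
Here we used $\int_\RE x^{-4}\sin^4x\,\rd x=2\pi/3$ and $\int_\RE x^{-2}\sin^4x\,\rd x=\pi/2$. Finally,
\[
 f(\iu\omega)\le\Big(1-\frac{\omega^2}{\sigma^2}\Big)_+\le\frac{\sigma^2}{\sigma^2+\omega^2},
\]
so~\eqref{eq:trace} follows from~\eqref{eq:mu}.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:average}]
Taking $\theta=0$ shows that $F$ is stable, so $c_\nu>0$. For $k\le m$, the function
\[
 g_k(s)=\frac\gamma s\Big(1-\frac{S_k(s)}{F(s)}\Big)
\]
is holomorphic and bounded on $\CP$, and $F_{k,\theta}=F\cdot(1-\theta g_k/\gamma)$. By admissibility, $g_k$ takes no real value of modulus at least one. In particular, $-1<g_k(\sigma)<1$ for real $\sigma\ge0$. The first two claims are the inequalities $g_1(0)<1$ and $g_1(\gamma/2)<1$.

The function $1-g_k^2$ omits $(-\infty,0]$. Its principal cube root $q_k$ is holomorphic and bounded, with $|\arg q_k|<\pi/3$. Hence $\av{|q_k(\iu\omega)|}_\sigma\le2\av{\Re q_k(\iu\omega)}_\sigma=2q_k(\sigma)\le2$. Since $|g_k|^{2/3}\le1+|q_k|$, the function $G(\omega)=1+\sum_{k=1}^m|g_k(\iu\omega)|$ satisfies $\av{G^{2/3}}_\sigma\le1+3m\le4m$. By Jensen's inequality,
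\begin{equation}\label{eq:G}
 0\le\av{\ln G}_\sigma\le\ln(8m^{3/2}).
\end{equation}

We have $c_0=F\cdot(1-sg_1/\gamma)$ and $c_ks^k=F\cdot s(g_k-g_{k+1})/\gamma$ for $1\le k<m$. Adding moduli on the imaginary axis gives
\[
 S_m(|\omega|)\le|F(\iu\omega)|\Big(1+\frac{2|\omega|}\gamma\sum_{k=1}^m|g_k(\iu\omega)|\Big)\le|F(\iu\omega)|\,|1+2\iu\omega/\gamma|\,G(\omega).
\]
Let $\chi(\omega)\ge0$ be the logarithm of the last expression divided by the first, and set $Y(\sigma)=\delta\sigma+\av\chi_\sigma$. Then $Y\ge0$, and $Y(\sigma)/\sigma$ is nonincreasing by the form of the Poisson kernel.

The function $\eu^{-\delta s}F(s)/(1+s)^n$ is bounded and bounded away from zero on $\CP$. The Poisson formula for the logarithm of its modulus gives $\ln F(\sigma)=\delta\sigma+\av{\ln|F(\iu\omega)|}_\sigma$. The middle term of~\eqref{eq:key} therefore equals $\ln(1+2\sigma/\gamma)+\av{\ln G}_\sigma$, and~\eqref{eq:G} completes the proof.
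\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:limit}]
Replacing $F(s)$ by $(4/\gamma)^nF(\gamma s/4)$ gives an admissible pair with $\gamma$ replaced by $4$ and $\delta$ by $\gamma\delta/4$. We may thus assume that $\gamma=4$.

\emph{Step 1: an inequality on a logarithmic scale.}
By Lemma~\ref{lem:average}, $\sum_{\nu\ge1}2^\nu c_\nu<c_0$. Hence $F(1)<2c_0$ and $\mu(1)<1/2$. There is therefore a unique $T>0$ with $\mu(\eu^T)=m-1/2$. For $0<\sigma\le\eu^T$, the inequality $F-S_m\le\mu F/m$ gives
\begin{equation}\label{eq:markov}
 S_m(\sigma)\le F(\sigma)\le2mS_m(\sigma).
\end{equation}

The function $V(t)=\ln S_m(\eu^t)$ is convex, with $0\le V'\le m$ and
\begin{equation}\label{eq:V}
 V(t)=\ln c_0+\int_\RE(t-v)_+V''(v)\,\rd v .
\end{equation}
Let $X$ be a random variable with density $1/(\pi\cosh x)$. It is symmetric and $\EX X^2=\pi^2/4$. The substitution $|\omega|=\eu^{t+x}$ shows that $\av{\ln S_m(|\omega|)}_{\eu^t}=\EX V(t+X)$. Set
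\[
 J(t)=\EX V(t+X)-V(t)\ge0,\qquad\beta=\ln(24m^{5/2}).
\]
From~\eqref{eq:key}, \eqref{eq:markov} and $F(1)<2c_0$ we obtain
\begin{equation}\label{eq:J}
 J(t)+Y(\eu^t)\le t+\beta\quad(0\le t\le T),\qquad\EX V(X)-\ln c_0\le\beta .
\end{equation}

\emph{Step 2: an upper bound for $V'(T)$.}
By~\eqref{eq:V},
\[
 J(t)=\int_\RE Q(t-v)V''(v)\,\rd v,\qquad Q(v)=\EX(X-|v|)_+,\qquad\int_\RE Q=\frac{\EX X^2}2=\frac{\pi^2}8 .
\]
The density of $X$ lies between $\eu^{-|x|}/\pi$ and $2\eu^{-|x|}/\pi$, and two integrations give the same bounds for $Q$. It follows that
\begin{equation}\label{eq:Q}
 \int_v^\infty Q\le2\,\EX(X-v)_+,\qquad v\in\RE .
\end{equation}
Indeed, for $v\ge0$ the integral is at most $2\eu^{-v}/\pi\le2Q(v)$. For $v<0$ it is at most $2Q(0)+|v|$, while $\EX(X-v)_+\ge Q(0)+|v|/2$.

Integrating~\eqref{eq:Q} against $V''$ gives $\int_{-\infty}^0J\le2(\EX V(X)-\ln c_0)\le2\beta$. For $v\le T$, inequality~\eqref{eq:Q} also gives $\pi^2/8\le\int_{-\infty}^TQ(t-v)\,\rd t+2Q(T-v)$. We integrate this against $V''$ over $v\le T$ and use~\eqref{eq:J}:
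\[
 \frac{\pi^2}8V'(T)\le\int_{-\infty}^TJ+2J(T)\le\frac{T^2}2+(\beta+2)T+4\beta\le\frac{(T+\beta+2)^2}2 .
\]

\emph{Step 3: a lower bound for $T$.}
Since $\mu(\sigma)/\sigma^2$ is nonincreasing, $\mu(\eu^{T-x})\ge(m-1/2)(1-2x)$ for $x\ge0$. For $\alpha>0$, convexity and~\eqref{eq:markov} then give
\[
 V'(T)\ge\frac{V(T)-V(T-\alpha)}\alpha\ge\frac1\alpha\int_0^\alpha\mu(\eu^{T-x})\,\rd x-\frac{\ln(2m)}\alpha\ge m-\frac12-m\alpha-\frac{\ln(2m)}\alpha .
\]
Take $\alpha=\sqrt{\ln(2m)/m}$. As $\sqrt{V'(T)}\ge V'(T)/\sqrt m$, Step~2 yields
\[
 T+\beta+2\ge\frac\pi2\sqrt m-\frac\pi4-\pi\sqrt{\ln(2m)} .
\]
Using $\pi\sqrt x\le(x+\pi^2)/2$, we find that $\eu^T\ge\kappa_0a_m/m^3$ for an absolute constant $\kappa_0\in(0,1)$. Put $\sigma_0=\max\{1,\kappa_0a_m/m^3\}\le\eu^T$. By monotonicity of $\mu$ and~\eqref{eq:J},
\begin{equation}\label{eq:sigma0}
 \mu(\sigma_0)\le m,\qquad Y(\sigma_0)\le\ln\sigma_0+\beta\le7\sqrt m .
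\end{equation}

\emph{Step 4: the delay.}
Suppose first that $n<8m$. Since $\mu(\sigma_0)\le n$, inequality~\eqref{eq:trace} gives $\sigma_0\delta\le\sqrt{12}\le\sqrt{12}\,(8m/n)^{3/2}$.

Suppose now that $n\ge8m$, and let $\sigma_1=8/(\delta\sqrt n)$. By~\eqref{eq:trace}, $\mu(\sigma_1)\ge n/2>m$, so $\sigma_1>\sigma_0$. The monotonicity of $\mu$, the left inequality in~\eqref{eq:key}, and $F\ge S_m$ give
\[
 \frac n2\le\ln F(\eu\sigma_1)-\ln F(\sigma_1)\le Y(\eu\sigma_1)+\EX V(\ln\sigma_1+1+X)-V(\ln\sigma_1).
\]
The last two terms together are at most $m\,\EX(1+X)_+\le2m\le n/4$. Since $Y(\sigma)/\sigma$ is nonincreasing, \eqref{eq:sigma0} gives $Y(\eu\sigma_1)\le7\eu\sqrt m\,\sigma_1/\sigma_0$. Therefore $\sigma_0\delta\le224\,\eu\sqrt m\,n^{-3/2}$.

In both cases $\sigma_0\delta\le610\,(m/n)^{3/2}$. As $\sigma_0\ge\kappa_0a_m/m^3$ and $\gamma=4$, the claim holds with $\kappa=\kappa_0/2440$.
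\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:mid}]
The zeros $x_k$ of $\mathcal L_n$ are positive. Newton's identities give $\sum x_k^{-2}=n(n+1)/2$ and $\sum x_k^{-3}=n(n+1)(2n+1)/6$. The smallest zero is at most the ratio of these sums, so $\xi\le3/(2n+1)\le1$. Since $0\le\mathcal L_n\le1$ on $[0,\xi]$, setting $s=0$ in~\eqref{eq:mid} gives $l_n^\star\le\xi^{n+1}$. This is the first claim.

Put $\sigma=N\xi/h$. By~\eqref{eq:mid}, each stage of the MID chain has $F(s)=c_0(1+s/\sigma)^{n+1}\Xi(s)$, where $\Xi$ has nonnegative Taylor coefficients, $\Xi(0)=1$, and $\Xi(\sigma)\le\eu^\xi\le\eu$. Convergence implies admissibility, as in the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:average} then gives $1/\gamma>c_1/c_0\ge(n+1)/\sigma$, which implies the second claim.

If $m=n$, comparison of coefficients gives $S_n(r)\ge c_0(1+r/\sigma)^{n-1}$ for $r\ge0$. Also, $F(\sigma)\le2^{n+1}\eu\,c_0$. With $\mathcal G=0.9159\ldots$ denoting Catalan's constant,
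\[
 \av{\ln(1+|\omega|/\sigma)}_\sigma=\frac2\pi\int_0^\infty\frac{\ln(1+x)}{1+x^2}\,\rd x=\frac{\ln2}2+\frac{2\mathcal G}\pi>\ln\frac52 .
\]
Thus~\eqref{eq:key} yields $(5/2)^{n-1}\le2^{n+1}\eu\cdot8n^{3/2}(1+2\sigma/\gamma)$. The last claim follows from $32\eu<87$ and $\sigma\le N/h$.
\end{proof}

\end{document}
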